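\documentclass[11pt,a4paper,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm,mathtools,enumerate}
\usepackage[headings]{fullpage}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ind}{\mathbb{I}}
\newcommand{\torus}{\R^n/\R\one}
\newcommand{\dtr}{d_{\mathrm{tr}}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\argmin}{argmin}
\DeclareMathOperator{\argmax}{argmax}

\title[Tropical Inductive Means]{Tropical Inductive Means:\\ a strong law of large numbers for Sturm's algorithm}
\author{Claude}
\date{Autonomous unpublished manuscript}

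\begin{document}

\begin{abstract}
Sturm's algorithm averages data in a geodesic space by moving, at step $k$, the fraction $1/k$ of the way to a new random observation. The tropical projective torus lacks the curvature bounds behind Sturm's convergence theorem, and the algorithm has been reported to fail there. We prove that it nevertheless obeys a strong law of large numbers. For every distribution with a finite first moment, the iterates along tropical line segments almost surely approach the solution set of a nonlinear eigenproblem. For every finite sample they converge to a point. The limit is deterministic for almost every sample, and for every integrable distribution with full support on the torus, on the space of equidistant trees, or on any tropical linear space. It can miss the minimum of the Fr\'echet function by a factor linear in the dimension. We then show that curvature is no obstruction to reaching this minimum. Along the average of the max-plus and min-plus segments, and after a vanishing perturbation of the data, the algorithm converges to a tropical Fr\'echet mean of every distribution with a finite second moment.
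\end{abstract}

\maketitle

\section{Introduction}

The Euclidean average of $k$ points is obtained from the average of the first $k-1$ by moving the fraction $1/k$ of the way to the last one. This recursion makes sense in any geodesic space, where its iterates are called \emph{inductive means}. Sturm \cite{Sturm} proved that, under nonpositive curvature, the inductive means of independent observations converge to the Fr\'echet mean. His theorem is both a law of large numbers and an algorithm: to average a finite data set, one draws from it repeatedly at random.

We study this recursion in the tropical projective torus $\torus$. The natural geodesics here are the tropical line segments. They never leave a tropically convex set, so an inductive mean of equidistant phylogenetic trees is again such a tree. The question of whether Sturm's algorithm applies in this setting motivated the curvature study of Am\'endola and Monod \cite{AM}. Ferry, Lin, Am\'endola, Monod and Yoshida \cite{FLAMY} report that the algorithm fails, attribute the failure to curvature, and turn to polyhedral methods. This leaves three questions. Does the algorithm converge at all? What does it compute? Can other geodesics lead it to the Fr\'echet mean?

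The main obstacle is the presence of \emph{ties}. The segment from $x$ to $p$ starts by raising the coordinates at which $p-x$ is largest, so its direction jumps wherever this maximum is attained twice. Ties cannot be dismissed as a null event. For example, two equidistant trees with the same root split differ by the same amount on all pairs of leaves separated by the root. At a tie, the motion depends on differences between coordinates that are as small as the step size, and the expected step does not describe it.

Our first main result is a strong law that allows arbitrary ties. We attach to each point $x$ a particle system describing the motion at the scale of the step size, and prove that it has an asymptotic velocity $v_\mu(x)$. For every distribution $\mu$ with a finite first moment, the inductive means almost surely approach the nonempty compact set
\[
\Sigma(\mu)=\{x\in\torus \mid v_\mu(x)=\lambda\one \text{ for some }\lambda\in\R\},
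\]
and the moment condition is necessary (Theorem~\ref{thm:slln}). For every finite sample they converge to a point (Theorem~\ref{thm:finite}). The set $\Sigma(\mu)$ is a single point whenever the support of $\mu$ is a tropical linear space, such as the torus or tree space (Theorem~\ref{thm:linear}). It is also a single point for almost every sample of any given size (Theorem~\ref{thm:generic}), which is false for tropical Fr\'echet means \cite{TMM}.

Our second main result concerns Fr\'echet means. Along tropical segments, the worst ratio between the Fr\'echet function at the limit and its minimum lies between $n/2$ and $2n$ (Proposition~\ref{prop:ratio}). This defect comes from the choice of geodesics. Along the average of the max-plus and min-plus segments, Sturm's algorithm converges to a Fr\'echet mean when the coordinate differences have bounded densities. A vanishing perturbation of the observations extends this to every distribution with a finite second moment (Theorem~\ref{thm:frechet}). Under natural symmetry assumptions, no other initial direction works (Proposition~\ref{prop:rigid}).

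After a review of earlier work, Section~\ref{sec:setup} defines the recursion and collects facts on nonexpansive maps. Section~\ref{sec:lifting} analyzes the particle systems. Section~\ref{sec:slln} proves the strong law and Section~\ref{sec:unique} the uniqueness theorems. Section~\ref{sec:frechet} treats Fr\'echet means, and Section~\ref{sec:discussion} lists what remains open.

\subsection{Related Work}

Sturm's theorem has been extended to integrable distributions and to other curvature bounds \cite{OP,Yokota}; see \cite{BBS,Pischke} for recent quantitative results. These do not apply here. For $n\ge3$ the torus is a non-Euclidean normed space, and so has no Alexandrov curvature bound, cf.\ \cite[Corollary 5]{AM}. The closest results without such a bound concern the Thompson metric. Mostajeran, Da Costa, Van Goffrier and Sepulchre \cite{MDVS} prove convergence of a cyclic inductive mean of finitely many positive definite matrices, using geodesics whose initial direction is locally Lipschitz. L\'eka and P\'alfia \cite{LP} prove strong laws for operator means using strictly contracting resolvents. Tropical segments provide neither continuity of the direction nor strict contraction.

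Tropical Fr\'echet means were studied in \cite{FLAMY}, their uniqueness by Talbut, McCormack and Monod \cite{TMM}, and descent methods for them by Talbut and Monod \cite{TM}. Our eigenproblem is related to the tropical medians of Com\u{a}neci and Joswig \cite{CJ}; see Remark~\ref{rem:noties}.

Several ideas in the proofs are borrowed. Comparing a stochastic recursion with a flow is the classical ODE method \cite{Benaim}, used for nonexpansive maps in \cite{ABB}. Our particle systems are a variant of the cancel-on-completion workload dynamics of queueing theory \cite{SS}. Subadditivity gives the speeds of the extreme coordinates of such a system \cite{Vincent}, and the speeds of all coordinates are understood for max-plus linear systems \cite{Merlet}. Ours are not linear, and we treat them by fluid limits in the spirit of \cite{Dai}. Identifying a Lipschitz flow by its first-order behavior is a device from \cite{Bressan}. Generic uniqueness of nonlinear eigenvectors was proved for stochastic games in \cite{AGH}. Once the right geodesics are found, Theorem~\ref{thm:frechet} follows from the stochastic subgradient method with randomized smoothing \cite{DBW,RS}.

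\section{Tropical Segments and Topical Maps}\label{sec:setup}

This section sets up the recursion and records the order-theoretic property that will take the place of curvature.

\subsection{The Tropical Inductive Mean}

Let $n\ge2$. For $x\in\R^n$ put $\|x\|=\max x-\min x$ and $|x|=\max_i|x_i|$, so that the tropical metric is $\dtr(x,y)=\|x-y\|$. We compute with representatives in $\R^n$. Boundedness always refers to $\|\cdot\|$, and convergence of inductive means is meant in $\torus$. Inequalities involving vectors are coordinatewise, $x\oplus y$ is the coordinatewise maximum, and $\one_U$ is the indicator vector of $U$.

A map $f\colon\R^n\to\R^n$ is \emph{topical} if it preserves the order and satisfies $f(x+a\one)=f(x)+a\one$. Then $\min(x-y)\le f(x)-f(y)\le\max(x-y)$, so $f$ is nonexpansive for both $|\cdot|$ and $\|\cdot\|$. Compositions, averages and limits of topical maps are topical. For topical maps $f_j$ and arbitrary points $z_j$, induction gives
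\begin{equation}\label{eq:tel}
|f_N\circ\dots\circ f_1(z_0)-z_N|\le\sum_{j=1}^N|f_j(z_{j-1})-z_j|.
\end{equation}

For $t\in[0,1]$ define the topical map
\[
T_{p,t}(x)=x\oplus\bigl(p+\bigl[(1-t)\min(x-p)+t\max(x-p)\bigr]\one\bigr).
\]
With $g(x,p)=x-p-\min(x-p)\one$, we have
\begin{equation}\label{eq:increment}
T_{p,t}(x)_i-x_i=\bigl(t\,\dtr(x,p)-g_i(x,p)\bigr)^+.
\end{equation}
Thus $t\mapsto T_{p,t}(x)$ traverses the max-plus segment from $x$ to $p$ at constant speed. The coordinates that move first are those in
\[
A(x,p)=\argmin(x-p)\subseteq[n].
\]

\begin{definition}
Let $p,p_1,p_2,\dots$ be independent points of $\torus$ with law $\mu$. Their \emph{tropical inductive means} are
\begin{equation}\label{eq:sturm}
M_1=p_1,\qquad M_k=T_{p_k,1/k}(M_{k-1}).
\end{equation}
For a finite sample $P=(p^{(1)},\dots,p^{(m)})$ we take $\mu$ to be its empirical measure.
\end{definition}

We write $X_{k,l}=T_{p_l,1/l}\circ\dots\circ T_{p_{k+1},1/(k+1)}$, so that $M_l=X_{k,l}(M_k)$. Unless stated otherwise, we assume $\E\|p\|<\infty$. All results transfer to min-plus segments by negating the data.

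\begin{lemma}\label{lem:sector}
Let $S=\argmin(x'-x)$ and suppose that $A(x,p)$ meets $S$. Then $A(x',p)=A(x,p)\cap S$ and $\dtr(x',p)\ge\dtr(x,p)$. Equality forces $\argmax(x-p)\subseteq S$.
\end{lemma}

\begin{proof}
Normalize $\min(x'-x)=0$. Then $x'-p\ge x-p$, with equality exactly on $S$. The minimum is therefore unchanged and is attained exactly on $A(x,p)\cap S$. The maximum does not decrease, and it increases unless $\argmax(x-p)\subseteq S$.
\end{proof}

\subsection{Products and Semigroups of Nonexpansive Maps}

We use McDiarmid's inequality \cite{McD}. If a function $F$ of $N$ independent variables changes by at most $a$ when one variable is changed, then $\PP(|F-\E F|\ge u)\le2\exp(-2u^2/(Na^2))$.

\begin{lemma}\label{lem:conc}
Let $W_1,W_2,\dots\ge0$ be i.i.d.\ and integrable, and let $H\ge1$. For each $k$, let $F_k$ be a composition of at most $Hk$ random topical maps $f_{k,1},f_{k,2},\dots$. Suppose that the pairs $(f_{k,j},W_j)$ are independent over $j$, and that
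\[
|f_{k,j}(y)-y|\le(\|y\|+W_j)/k\qquad\text{for all }y.
\]
Then the supremum of $|F_k(y)-\E F_k(y)|$ over any bounded set tends to $0$ almost surely and in $L^1$.
\end{lemma}

\begin{proof}
By nonexpansiveness and a finite net, it suffices to treat one point $y$. Fix $R\ge\max(1,\|y\|)$ and replace $f_{k,j}$ by the identity whenever $W_j>R$. Call the resulting composition $\widetilde F_k$. By \eqref{eq:tel}, its intermediate points $z_j$ satisfy $|z_j-y|\le2HR$, so $\|z_j\|\le5HR$. Changing one pair therefore changes $\widetilde F_k(y)$ by at most $12HR/k$. McDiarmid's inequality and the Borel--Cantelli lemma prove the claim for $\widetilde F_k$. Finally, \eqref{eq:tel} gives
\[
|F_k(y)-\widetilde F_k(y)|\le\frac{6H}{k}\sum_{j\le Hk}W_j\,\ind\{W_j>R\}.
\]
The right side tends to $6H^2\,\E[W_1;W_1>R]$ almost surely and in $L^1$. Let $R\to\infty$.
\end{proof}

We also use the following theorem of nonlinear Perron--Frobenius theory \cite[Chapter 4]{LN}. For every finite-dimensional space with a polyhedral norm there is an integer $q\ge1$ such that, if $f$ is a nonexpansive self-map and $y$ has a bounded orbit, then $f^{qj}(y)$ converges as $j\to\infty$.

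\begin{lemma}\label{lem:semigroup}
Let $(\Phi_s)_{s\ge0}$ be a continuous semigroup of nonexpansive maps of $\torus$ with a bounded orbit. Its set of common fixed points is nonempty, and the distance from $\Phi_s(y)$ to this set tends to $0$ uniformly on bounded sets of $y$.
\end{lemma}

\begin{proof}
All orbits are bounded. Apply the cited theorem to $\Phi_{1/(qr)}$ for an integer $r\ge1$. It shows that $\Phi_{j/r}(y)$ converges as $j\to\infty$. The limit $z$ does not depend on $r$, since all these sequences contain the integer times. So $z$ is fixed by every $\Phi_{1/r}$, and by continuity by every $\Phi_s$. The distance from $\Phi_s(y)$ to the fixed set is continuous in $y$ and decreases to $0$ in $s$. Dini's theorem gives uniformity.
\end{proof}

\section{A Particle System for Ties}\label{sec:lifting}

If we magnify \eqref{eq:sturm} by the factor $k$ around a point $x$, only the tied coordinates interact. We now study the resulting process on its own.

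\subsection{Existence of the Velocity}

Let $I$ be a nonempty finite set. For $A\subseteq I$, possibly empty, and $D\ge0$, define $L_{A,D}\colon\R^I\to\R^I$ by
\[
L_{A,D}(y)_i=\begin{cases}\max\{y_i,\ \min_{j\in A}y_j+D\},&i\in A,\\ y_i,&i\notin A.\end{cases}
\]
This map is topical and $1$-Lipschitz in $D$. It satisfies $0\le L_{A,D}(y)-y\le D$ and $L_{A,aD}(ay)=aL_{A,D}(y)$ for $a>0$.

\begin{definition}
Let $(A_j,D_j)$ be i.i.d.\ copies of a random pair $(A,D)$ with $\E D<\infty$. The \emph{lifting process} driven by $(A,D)$ is $Y_N(y)=L_{A_N,D_N}\circ\dots\circ L_{A_1,D_1}(y)$. We abbreviate $Y_N=Y_N(0)$.

A \emph{splitting} is a partition $I=U\sqcup S$ into nonempty sets. Its \emph{lower part} is the lifting process on $S$ driven by $(A\cap S,D)$. Its \emph{upper part} is the lifting process on $U$ driven by $(A,D)$ if $A\subseteq U$, and by $(\emptyset,D)$ otherwise.
\end{definition}

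If the \emph{gap} $\min_Uy-\max_Sy$ is at least $D$, then $L_{A,D}$ acts on $y_U$ and $y_S$ exactly as the two parts do. Indeed, when $A$ meets $S$, the minimum over $A$ is attained in $S$ and no coordinate of $U$ moves.

Topicality makes $\E\max Y_N$ subadditive in $N$ and $\E\min Y_N$ superadditive. By Fekete's lemma their quotients by $N$ have limits $\lambda^+$ and $\lambda^-$, and
\begin{equation}\label{eq:fekete}
\E\min Y_N\le N\lambda^-\le N\lambda^+\le\E\max Y_N.
\end{equation}
The intermediate coordinates need a further argument.

\begin{proposition}\label{prop:fluid}
There is a continuous semigroup $(\Psi_s)_{s\ge0}$ of deterministic topical maps such that $k^{-1}Y_{\lfloor sk\rfloor}(ky)\to\Psi_s(y)$ in $L^1$, uniformly on bounded sets of $y$. If $y$ has gap larger than $s\,\E D$ for a splitting, then
\begin{equation}\label{eq:split}
\Psi_s(y)=\bigl(\Psi^U_s(y_U),\Psi^S_s(y_S)\bigr),
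\end{equation}
where $\Psi^U$ and $\Psi^S$ belong to the two parts.
\end{proposition}

\begin{proof}
The maps $y\mapsto k^{-1}\E Y_{\lfloor sk\rfloor}(ky)$ are topical, and they change by at most $(|s-s'|+1/k)\E D$ between times $s$ and $s'$. By the Arzel\`a--Ascoli argument, every subsequence has a further subsequence converging locally uniformly to a continuous family $\Psi$. Lemma~\ref{lem:conc}, applied to the maps $L_{A_j,D_j/k}$, shows that the random maps converge to $\Psi$ along the same subsequence. Cutting the product into two blocks then shows that $\Psi$ is a semigroup. It remains to prove that any two subsequential limits $\Psi,\Psi'$ agree. We use induction on $\#I$.

Suppose that $y$ has gap $\delta>s\,\E D$ for some splitting. With probability tending to one, $\sum_{j\le sk}D_j\le k\delta$. On this event the process started at $ky$ has gap at least $D_j$ before step $j$, for each $j\le sk$. It therefore coincides with the pair of its parts, and the induction hypothesis gives \eqref{eq:split} for both $\Psi$ and $\Psi'$. Every $y\notin\R\one$ has a positive gap for some splitting. By continuity and the semigroup property, the $\Psi$-orbit and the $\Psi'$-orbit of any point thus agree up to and including the first time they meet $\R\one$.

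We are left with the orbit of $0$, which is the only case when $\#I=1$. Every subsequential limit satisfies $\max\Psi_s(0)=\lambda^+s$ and $\min\Psi_s(0)=\lambda^-s$. If $\lambda^+=\lambda^-$, this determines the orbit. Otherwise $\Psi_s(0)\notin\R\one$ for all $s>0$. The previous paragraph then gives $\Psi_s(0)=\Psi'_{s-\eps}(\Psi_\eps(0))$ for $0<\eps<s$. Letting $\eps\to0$ yields $\Psi_s(0)=\Psi'_s(0)$.
\end{proof}

In particular $Y_N/N$ converges in $L^1$ to the \emph{velocity} $v=\Psi_1(0)$, and $\Psi_s(0)=sv$. A step with $A\ne\emptyset$ raises $\min_Ay$ by exactly $D$. Hence, whenever $i\in A_0\subseteq I$,
\begin{equation}\label{eq:vbounds}
\E[D;A=A_0]\le v_i\le\E[D;i\in A],\qquad\text{and}\qquad\sum_jv_j\ge\E[D;A\neq\emptyset].
\end{equation}

\subsection{Synchronous Processes}

We call a lifting process \emph{synchronous with speed $\lambda$} if $v=\lambda\one$. It is then \emph{decomposable} if both parts of some splitting are synchronous with the same speed $\lambda$. In the indecomposable case the coordinates are pulled together.

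\begin{lemma}\label{lem:drift}
For an indecomposable synchronous process there are positive integers $K,b$ such that
\[
\E\|Y_b(y)\|\le\max\{\|y\|,K\}-K/2\qquad\text{for all }y.
\]
\end{lemma}

\begin{proof}
On $\R^I/\R\one$ the semigroup $\Psi$ fixes $0$. Suppose that it fixes another point $y$, so that $\Psi_s(y)=y+a(s)\one$. The function $a$ is additive, and $a(s)-\lambda s$ is bounded by nonexpansiveness. So $a(s)=\lambda s$. Split $y$ at a positive gap. By \eqref{eq:split}, $\Psi^U_s(y_U)=y_U+\lambda s\one$ for small $s$, and hence for all $s$. By nonexpansiveness the upper part has velocity $\lambda\one$. The same holds for the lower part, which contradicts indecomposability.

By Lemma~\ref{lem:semigroup} there is thus an integer $\tau\ge1$ with $\|\Psi_\tau(y)\|\le1/4$ whenever $\|y\|\le1$. For large $K$ and $b=\tau K$, Proposition~\ref{prop:fluid} gives $\E\|Y_b(y)\|\le K/2$ whenever $\|y\|\le K$. If $\|y\|>K$, compare $y$ with $Ky/\|y\|$, which lies at distance $\|y\|-K$ from it.
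\end{proof}

\begin{proposition}\label{prop:rate}
If a lifting process is synchronous with speed $\lambda$ and $D$ is bounded, then $\E|Y_N-N\lambda\one|=O(\sqrt{N\log N})$.
\end{proposition}

\begin{proof}
Let $D\le R$. Changing one step changes each $Y_j$ by at most $R$. By McDiarmid's inequality there is a constant $C$ such that, for $N\ge2$,
\begin{equation}\label{eq:mcd}
\PP\Bigl(\max_{j\le N}|Y_j-\E Y_j|>C\sqrt{N\log N}\Bigr)\le1/N.
\end{equation}
Since $0\le Y_N\le NR$, events of probability $O(1/N)$ contribute only $O(1)$ to the expectation in question. We use induction on $\#I$.

Suppose that the process is indecomposable, as it is when $\#I=1$. Put $\rho_j=\|Y_{jb}\|$. Then $|\rho_{j+1}-\rho_j|\le bR$, so Lemma~\ref{lem:drift} gives
\[
\E[\rho_{j+1}^2\mid Y_{jb}]\le\max\{\rho_j,K\}^2+b^2R^2\le\rho_j^2+K^2+b^2R^2.
\]
Hence $\E\|Y_N\|=O(\sqrt N)$. By \eqref{eq:fekete}, $|\E Y_N-N\lambda\one|\le\E\|Y_N\|$, and \eqref{eq:mcd} finishes this case.

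Suppose that it is decomposable. Apply the induction hypothesis and \eqref{eq:mcd} to the two parts, started at $0$. With probability at least $1-2/N$, both stay within $r_N=O(\sqrt{N\log N})$ of $j\lambda\one$ at all times $j\le N$. On this event the whole process, started at $y=(2r_N+R)\one_U$, keeps a gap of at least $R$ and coincides with the pair of its parts. Therefore $|Y_N-N\lambda\one|\le2|y|+r_N$ on this event, as required.
\end{proof}

\section{The Strong Law of Large Numbers}\label{sec:slln}

We return to the inductive means. The velocities of the previous section supply the vector field that they follow.

\begin{definition}
The \emph{lifting process at $x$} is the one on $[n]$ driven by $(A(x,p),\dtr(x,p))$. We denote its velocity by $v_\mu(x)$. The \emph{Sturm set} of $\mu$ is $\Sigma(\mu)=\{x\in\torus\mid v_\mu(x)\in\R\one\}$.
\end{definition}

\begin{remark}\label{rem:noties}
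If $A(x,p)$ is almost surely a singleton, then \eqref{eq:vbounds} gives
\[
v_\mu(x)_i=\E\bigl[\dtr(x,p);\,A(x,p)=\{i\}\bigr].
\]
In that case $x\in\Sigma(\mu)$ means that the $n$ sectors of the tropical hyperplane with apex $x$ have equal mass under $\dtr(x,p)\,\mu(dp)$. This is a distance-weighted version of the even splitting condition for tropical medians \cite{CJ}.
\end{remark}

\subsection{The Limit Flow}

Fix $x$ and put $A_j=A(x,p_j)$ and $D_j=\dtr(x,p_j)$. Let $\gamma_j>0$ be the smallest positive entry of $g(x,p_j)$, with $\gamma_j=\infty$ if there is none.

\begin{lemma}\label{lem:local}
For $k<l$ let $r=k^{-1}\sum_{k<j\le l}D_j$ and $Y_{k,l}=L_{A_l,D_l}\circ\dots\circ L_{A_{k+1},D_{k+1}}(0)$. Then
\[
\Bigl|X_{k,l}(x)-x-\frac{Y_{k,l}}k\Bigr|\le\frac{2r(l-k)}{k}+\frac1k\sum_{k<j\le l}D_j\,\ind\{\gamma_j\le r\}.
\]
\end{lemma}

\begin{proof}
Put $z_j=X_{k,j}(x)-x$. By \eqref{eq:increment} and topicality, $0\le z_j\le k^{-1}\sum_{k<i\le j}D_i$. Fix $j$ and abbreviate $z=z_{j-1}$, $g=g(x,p_j)$ and $t=1/j$. Then $z_j=z\oplus(a\one-g)$, where
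\[
a=(1-t)\min(g+z)+t\max(g+z)\le\max z+tD_j\le r.
\]
If $\gamma_j>r$, the coordinates outside $A_j$ do not move, and $\min(g+z)=\min_{A_j}z$. So $z_j=L_{A_j,\,t\|g+z\|}(z)$, and
\[
|z_j-L_{A_j,D_j/k}(z)|\le\bigl|t\|g+z\|-D_j/k\bigr|\le r/k+D_j(l-k)/k^2.
\]
If $\gamma_j\le r$, both $z_j-z$ and $L_{A_j,D_j/k}(z)-z$ lie between $0$ and $(D_j+r)/k$, which therefore bounds their difference. Sum over $j$ using \eqref{eq:tel}.
\end{proof}

The field $v_\mu$ need not be continuous. It nevertheless generates a nonexpansive flow.

\begin{proposition}\label{prop:flow}
There is a continuous semigroup $(\Phi_s)_{s\ge0}$ of topical maps with the following properties.
\begin{enumerate}[(i)]
\item For every $x$, we have $\Phi_h(x)=x+hv_\mu(x)+o(h)$ as $h\downarrow0$.
\item For every $H\ge1$, almost surely $X_{k,\lfloor Hk\rfloor}\to\Phi_{\log H}$ uniformly on bounded sets.
\item The fixed set of $\Phi$ in $\torus$ is $\Sigma(\mu)$, and $v_\mu$ takes a single value $\lambda\one$ on it.
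\end{enumerate}
\end{proposition}

\begin{proof}
For $0\le s\le s'$ consider the topical maps $\E X_{\lfloor ke^s\rfloor,\lfloor ke^{s'}\rfloor}$. By \eqref{eq:tel},
\[
\E|X_{k,l}(x)-x|\le(\|x\|+\E\|p\|)\log(l/k).
\]
So these maps are locally bounded and asymptotically equicontinuous in $(s,s',x)$. Every subsequence has a further subsequence converging locally uniformly to a continuous family $\Phi_{s,s'}$. By Lemma~\ref{lem:conc} with $W_j=\|p_j\|$, the random maps have the same limit. It follows that $\Phi_{s,s}=\mathrm{id}$ and $\Phi_{s',s''}\circ\Phi_{s,s'}=\Phi_{s,s''}$.

Apply Lemma~\ref{lem:local} between the times $\lfloor ke^s\rfloor$ and $\lfloor ke^{s+h}\rfloor$, and put $\eta=e^h-1$. In probability, $r$ tends to $\eta\,\E D_1$ and the rescaled lifting process tends to $\eta v_\mu(x)$. Hence
\[
|\Phi_{s,s+h}(x)-x-\eta v_\mu(x)|\le2\eta^2\,\E D_1+\eta\,\E\bigl[D_1;\gamma_1\le\eta(1+\E D_1)\bigr].
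\]
Since $\gamma_1>0$, dominated convergence gives
\begin{equation}\label{eq:firstorder}
\Phi_{s,s+h}(x)=x+hv_\mu(x)+o(h)\qquad\text{for all $s$ and $x$}.
\end{equation}

Let $\Phi'$ be any continuous family with $\Phi'_{s,s}=\mathrm{id}$, the same composition rule, and \eqref{eq:firstorder}. Fix $s_0$ and $x$, and put $y(s)=\Phi'_{s_0,s}(x)$ and $\delta(s)=|\Phi_{s_0,s}(x)-y(s)|$. Nonexpansiveness gives
\[
\delta(s+h)\le\delta(s)+|\Phi_{s,s+h}(y(s))-\Phi'_{s,s+h}(y(s))|=\delta(s)+o(h).
\]
A continuous function whose upper right Dini derivative is everywhere nonpositive is nonincreasing. So $\delta=0$ and $\Phi'=\Phi$. This applies to the other subsequential limits, so the whole sequence converges. It also applies to the time shifts of $\Phi$, so $\Phi_{s,s'}$ depends only on $s'-s$. Together with Lemma~\ref{lem:conc}, this proves (i) and (ii).

By (i), a fixed point in $\torus$ lies in $\Sigma(\mu)$. Conversely, if $v_\mu(x)=\lambda\one$, then \eqref{eq:tel} and (i) give
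\[
|\Phi_s(x)-x-\lambda s\one|\le j\,|\Phi_{s/j}(x)-x-\lambda(s/j)\one|\longrightarrow0\qquad(j\to\infty).
\]
Any two orbits stay at bounded distance in $|\cdot|$, so $\lambda$ is the same for all such $x$.
\end{proof}

\subsection{Convergence}

\begin{theorem}\label{thm:slln}
If $\E\|p\|<\infty$, then $\Sigma(\mu)$ is nonempty and compact, and
\[
\dtr(M_k,\Sigma(\mu))\longrightarrow0\qquad\text{almost surely}.
\]
If $\E\|p\|=\infty$, then $(M_k)$ is almost surely unbounded.
\end{theorem}

\begin{proof}
Let $\E\|p\|<\infty$. We first show that $(M_k)$ is bounded. Put $\omega(x)=n\max x-\sum_ix_i$, so that $\|x\|\le\omega(x)\le n\|x\|$. By topicality, $\max T_{p,t}(x)\le\max x+t\|p\|$. By \eqref{eq:increment}, the sum of the coordinates grows by at least $t(\|x\|-\|p\|)$. Therefore
\[
\omega(M_k)\le\Bigl(1-\frac1{nk}\Bigr)\omega(M_{k-1})+\frac{(n+1)\|p_k\|}{k}.
\]
The averages $a_k=\frac{n+1}k\sum_{j\le k}\|p_j\|$ are almost surely bounded, and the last term above equals $a_k-a_{k-1}+a_{k-1}/k$. So $u_k=\omega(M_k)-a_k$ satisfies
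\[
u_k\le\Bigl(1-\frac1{nk}\Bigr)u_{k-1}+\frac1{nk}\,na_{k-1}.
\]
Hence $u_k\le\max\{u_1,n\sup_ja_j\}$, and $(M_k)$ lies in a random closed ball $\mathcal B$.

Fix an outcome for which this holds, $\|p_k\|/k\to0$, and Proposition~\ref{prop:flow}(ii) holds for all rational $H$. For such $H$,
\begin{equation}\label{eq:shadow}
\dtr\bigl(M_{\lfloor Hk\rfloor},\Phi_{\log H}(M_k)\bigr)\longrightarrow0.
\end{equation}
The orbit of an accumulation point of $(M_k)$ thus stays in $\mathcal B$, and Lemma~\ref{lem:semigroup} applies. In particular $\Sigma(\mu)$ is nonempty. It is closed because it is a fixed set. It is bounded because \eqref{eq:vbounds} gives $n\lambda\ge\E\,\dtr(x,p)\ge\|x\|-\E\|p\|$ for $x\in\Sigma(\mu)$.

Given $\eps>0$, choose an integer $H$ such that $\Phi_{\log H}(\mathcal B)$ lies within $\eps$ of $\Sigma(\mu)$. By \eqref{eq:shadow}, $\limsup_k\dtr(M_{Hk},\Sigma(\mu))\le\eps$. The step lengths $\dtr(M_{k-1},p_k)/k$ tend to $0$, so the same bound holds for the whole sequence.

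If $\E\|p\|=\infty$, then $\limsup\|p_k\|/k=\infty$ almost surely, by the Borel--Cantelli lemma. Since $\dtr(M_k,M_{k-1})\ge(\|p_k\|-\|M_{k-1}\|)/k$, the sequence cannot be bounded.
\end{proof}

The Sturm set can be infinite. For the sample $\pm(e_1-e_2),\pm(e_3-e_4)$ in $\R^4/\R\one$, Remark~\ref{rem:noties} shows that it contains $(a,a,0,0)$ for all $|a|<1$. Proposition~\ref{prop:rate} prevents the iterates from wandering along such a set.

\begin{theorem}\label{thm:finite}
If $\mu$ has finite support, then $M_k$ converges almost surely to a point of $\Sigma(\mu)$.
\end{theorem}

\begin{proof}
Fix $x\in\Sigma(\mu)$ and apply Lemma~\ref{lem:local} with $k=j^2$ and $l=(j+1)^2$. The $D_i$ are bounded and the $\gamma_i$ are bounded away from $0$. So $r=O(1/j)$, and the indicators vanish for large $j$. By Proposition~\ref{prop:rate}, the error $\eps_j=\dtr(X_{j^2,(j+1)^2}(x),x)$ satisfies
\[
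\E\eps_j\le j^{-2}\,\E\|Y_{2j+1}\|+O(j^{-2})=O\bigl(j^{-3/2}\sqrt{\log j}\bigr).
\]
Thus $\sum_j\eps_j<\infty$ almost surely. Since $\dtr(M_{(j+1)^2},x)\le\dtr(M_{j^2},x)+\eps_j$, the distances $\dtr(M_{j^2},x)$ converge.

Almost surely this holds for all $x$ in a countable dense subset of $\Sigma(\mu)$, and hence for all $x\in\Sigma(\mu)$. By Theorem~\ref{thm:slln}, $(M_{j^2})$ has an accumulation point $x\in\Sigma(\mu)$, and for this point the limit is $0$. Between the times $j^2$ and $(j+1)^2$ the iterates move by $O(1/j)$, so $M_k\to x$.
\end{proof}

\section{Uniqueness of the Limit}\label{sec:unique}

When $\Sigma(\mu)$ is a single point, Theorem~\ref{thm:slln} gives a deterministic limit. We prove this in two situations, both by comparing the lifting processes at two points.

\begin{lemma}\label{lem:compare}
Let $Y$ and $Y'$ be lifting processes on $I$ and $I'$, driven by i.i.d.\ copies of jointly distributed pairs $(A,D)$ and $(A',D')$. Let $\emptyset\ne S\subseteq I\cap I'$. Suppose that $A'=A\cap S$ and $D'\ge D$ whenever $A$ meets $S$. Then $\min_{i\in S}(Y'_{N,i}-Y_{N,i})$ is nondecreasing in $N$. In particular, $v'_i\ge v_i$ for $i\in S$.
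\end{lemma}

\begin{proof}
Suppose that $y'\ge y+G$ on $S$ before a step. For $i\in S\setminus A$, the coordinate $y_i$ stays fixed and $y'_i$ does not decrease. For $i\in A\cap S$, use $\min_{A\cap S}y'+D'\ge\min_Ay+D+G$.
\end{proof}

\subsection{Tree Space and Tropical Linear Spaces}

\begin{proposition}\label{prop:cover}
Suppose that $x\in\Sigma(\mu)$ satisfies
\begin{equation}\label{eq:cover}
\PP\bigl(\dtr(x,p)<\eps,\ i\in A(x,p)\bigr)>0\qquad\text{for all $i\in[n]$ and $\eps>0$}.
\end{equation}
Then $\Sigma(\mu)=\{x\}$.
\end{proposition}

\begin{proof}
Suppose that $x'\in\Sigma(\mu)$ has $\delta=\dtr(x,x')>0$, and let $S=\argmin(x'-x)$. For nonempty $C\subseteq S$, let $Z^C$ and $\widehat Z^C$ be the lifting processes on $C$ driven by
\[
\bigl(A(x,p)\cap C,\ \dtr(x,p)\bigr)\qquad\text{and}\qquad\bigl(A(x,p)\cap C,\ \dtr(x',p)\bigr).
\]
By Lemmas~\ref{lem:sector} and~\ref{lem:compare}, their velocities satisfy $\lambda\one\le v(Z^C)\le v(\widehat Z^C)$. Comparing $\widehat Z^S$ with the lifting process at $x'$ gives $v(\widehat Z^S)\le\lambda\one$. So we may choose a minimal $C$ with $v(\widehat Z^C)=\lambda\one$. The lower part of any splitting of $\widehat Z^C$ is $\widehat Z^{C'}$ for some $C'\subsetneq C$. Hence $\widehat Z^C$ is indecomposable. The process $Z^C$ also has velocity $\lambda\one$. Therefore
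\[
G_N=\min(\widehat Z^C_N-Z^C_N)
\]
is nondecreasing and satisfies $\E G_N=o(N)$. We show that it in fact grows linearly.

Take $K,b$ from Lemma~\ref{lem:drift} and put $\rho_j=\|\widehat Z^C_{jb}\|$. Then $\E\rho_{j+1}-\E\rho_j\le K\,\PP(\rho_j\le K)-K/2$. Summing gives
\begin{equation}\label{eq:often}
\sum_{j=0}^{J-1}\PP(\rho_j\le K)\ge J/2.
\end{equation}
Choose an integer $\ell$ with $\ell\delta/2\ge K+2$, and put $\eps=\min\{\delta/2,1/(\ell n)\}$. A \emph{round} is a string of observations consisting, for each $i\in C$ in order, of one $p$ with $\dtr(x,p)<\eps$ and $i\in A(x,p)$. By \eqref{eq:cover}, the next $N_0=\ell\cdot\#C$ observations form $\ell$ rounds with a fixed probability $\theta>0$, independently of the past.

Each round raises $\min\widehat Z^C$ by at least $\delta/2$. So if $\|\widehat Z^C\|\le K$ at the start, $\ell$ rounds raise every coordinate of $\widehat Z^C$ by at least $2$. They raise every coordinate of $Z^C$ by at most $N_0\eps\le1$. Consequently
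\[
\E[G_{jb+N_0}-G_{jb}]\ge\theta\,\PP(\rho_j\le K).
\]
Each step lies in at most $N_0$ of these time intervals, so \eqref{eq:often} gives $N_0\,\E G_{Jb+N_0}\ge\theta J/2$. This contradicts $\E G_N=o(N)$.
\end{proof}

The \emph{Bergman fan} of a loopless matroid on $[n]$ consists of the vectors whose maximum over each circuit is attained at least twice. We need two standard facts about a tropical linear space. It is closed and tropically convex \cite{Hampe}. Near each of its points, it is a translate of such a fan \cite[Section 4.4]{MS}. The torus is the Bergman fan of the free matroid. The space of equidistant trees is the Bergman fan of a complete graph \cite{AK}.

\begin{theorem}\label{thm:linear}
Let $\E\|p\|<\infty$ and let the support of $\mu$ be a tropical linear space $\mathcal L$. Then $\Sigma(\mu)$ is a single point of $\mathcal L$, and $M_k$ converges to it almost surely.
\end{theorem}

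\begin{proof}
The iterates stay in $\mathcal L$, so Theorem~\ref{thm:slln} provides a point $x\in\Sigma(\mu)\cap\mathcal L$. We verify \eqref{eq:cover}. In the matroid at $x$, each $i$ lies in a cocircuit $C$, because there are no loops. Cocircuits are the minimal nonempty sets that meet no circuit in exactly one element. Thus $x+a\one_C\in\mathcal L$ for small $a>0$. For $p\in\mathcal L$ close enough to this point, $A(x,p)=\argmax(p-x)$ is a nonempty subset of $C$ that meets no circuit in exactly one element. So $A(x,p)=C\ni i$ on a neighborhood in $\mathcal L$, and this neighborhood has positive measure.
\end{proof}

\subsection{Generic Samples}

\begin{theorem}\label{thm:generic}
For every $m$ and Lebesgue-almost every $P\in(\torus)^m$, the Sturm set of $P$ is a single point.
\end{theorem}

\begin{proof}
Use representatives with first coordinate $0$. Suppose that $x\ne x'$ lie in the Sturm set of $P$. Then $\lambda>0$, since otherwise \eqref{eq:vbounds} would make every sample point equal to both $x$ and $x'$. Define the \emph{type} of $(x,x')$ to be the triple
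\[
S=\argmin(x'-x),\qquad U=\argmax(x'-x),\qquad J=\{\nu\mid A(x,p^{(\nu)})\cap S\ne\emptyset\}.
\]
The set $J$ is nonempty by \eqref{eq:vbounds}. By Lemma~\ref{lem:sector},
\begin{equation}\label{eq:disjoint}
A(x',p^{(\nu)})\cap U\neq\emptyset\quad\Longrightarrow\quad\nu\notin J.
\end{equation}
Fix a type, and let $\mathcal E$ be the set of samples admitting such a pair. The velocity is a Borel function of $(P,x)$. So $\mathcal E$ is a projection of a Borel set and is Lebesgue measurable. For $\alpha>0$, let $P_\alpha$ arise from $P$ by multiplying the points indexed by $J$ by $\alpha$. We claim that, for every $P$, only countably many $\alpha$ have $P_\alpha\in\mathcal E$. Polar coordinates in the points indexed by $J$ then show that $\mathcal E$ is null. As there are finitely many types, this proves the theorem.

Suppose that uncountably many $\alpha$ occur. For each one choose a pair $(x_\alpha,x'_\alpha)$ of the given type, with speed $\lambda_\alpha$. An uncountable subset of a Euclidean space contains one of its accumulation points. So there is a $\beta$ for which $(\alpha,x_\alpha,x'_\alpha)$, with $\alpha\ne\beta$, comes arbitrarily close to $(\beta,x_\beta,x'_\beta)$. Take such an $\alpha$ and put $\kappa=\alpha/\beta$. We couple lifting processes by drawing the same index $\nu$.

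The vectors $\kappa x'_\beta-x_\alpha$ and $x'_\alpha-\kappa x_\beta$ are close to $x'_\beta-x_\beta$, so their minima are attained only inside $S$. Let $\widetilde S=\argmin(\kappa x'_\beta-x_\alpha)$. If $A(x_\alpha,p_\alpha^{(\nu)})$ meets $\widetilde S$, then $\nu\in J$, and so $p_\alpha^{(\nu)}=\kappa p_\beta^{(\nu)}$. Lemmas~\ref{lem:sector} and~\ref{lem:compare} thus apply to the process of $P_\alpha$ at $x_\alpha$ and the process of $\kappa P_\beta$ at $\kappa x'_\beta$. They give $\lambda_\alpha\le\kappa\lambda_\beta$. The same argument with $\kappa x_\beta$ and $x'_\alpha$ gives the reverse inequality. Hence $\lambda_\alpha=\kappa\lambda_\beta$.

Similarly, the minima of $x_\beta-x'_\alpha$ and $x_\alpha-x'_\beta$ are attained only inside $U$. By \eqref{eq:disjoint} the relevant indices now lie outside $J$, where $P_\alpha$ and $P_\beta$ agree. The same two lemmas give $\lambda_\alpha\le\lambda_\beta$ and $\lambda_\beta\le\lambda_\alpha$. Since $\lambda_\beta>0$, we get $\kappa=1$, a contradiction.
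\end{proof}

\section{Computing Tropical Fr\'echet Means Inductively}\label{sec:frechet}

From now on we assume $\E\|p\|^2<\infty$. The tropical Fr\'echet means are the minimizers of the convex function $c(x)=\E\,\dtr(x,p)^2$. We first measure how far the Sturm set is from minimizing $c$, and then change the geodesics.

\subsection{Case Study: Three Points}

The following observation decides uniqueness in our examples. Let $x\neq x'$ lie in the Sturm set of a sample of size $m$, and let $S=\argmin(x'-x)$. By \eqref{eq:vbounds}, $\dtr(x',p^{(\nu)})\le m\lambda$ for all $\nu$. So Lemma~\ref{lem:sector} gives
\begin{equation}\label{eq:closed}
\dtr(x,p^{(\nu)})=m\lambda\ \text{ and }\ A(x,p^{(\nu)})\cap S\ne\emptyset\quad\Longrightarrow\quad\argmax(x-p^{(\nu)})\subseteq S.
\end{equation}

\begin{example}\label{ex:three}
The sample $P=((0,0,0),(0,2,4),(0,5,1))$ is used in \cite{FLAMY} to illustrate the failure of Sturm's algorithm. Its Fr\'echet mean $(0,2,1)$ has sum of squares $22$.

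At $x=(0,3,2)$ all three distances equal $3$, and the sets $A(x,p^{(\nu)})$ are $\{1\},\{3\},\{2\}$. So $x$ lies in the Sturm set, with $\lambda=1$. For any other point $x'$ of this set, \eqref{eq:closed} forces $S=\{2,3\}$, that is, $x'=x+ae_1$ with $a>0$. Then $1\in A(x',p^{(\nu)})$ is possible only for $\nu=1$, at distance $3-a$. This gives $v_\mu(x')_1<1$, a contradiction. Along max-plus segments the algorithm therefore converges almost surely to $(0,3,2)$, with sum of squares $27$.

For min-plus segments, negate the data and take $x=-(0,2,1)$. The pairs $(A,D)$ are $(\{2\},2)$, $(\{1,2\},3)$ and $(\{1,3\},3)$. The expected initial direction is $(2,\frac53,1)\notin\R\one$, and yet $x$ is in the Sturm set. To see this, consider the splitting with upper set $\{1,2\}$. The lower part has speed $1$. In the upper part, $y_1$ has speed $1$ and $y_2-y_1$ is a random walk with equally likely steps $2,-3,0$, reflected at zero. So both parts are synchronous with speed $1$. By \eqref{eq:split}, $\Psi_s(y)=y+s\one$ for $y=(1,1,0)$, whence $v=\one$. For a second point $x'$, \eqref{eq:closed} again forces $S=\{2,3\}$, and then \eqref{eq:vbounds} gives the impossible bound $v_2\ge5/3$ at $x'$. Along min-plus segments the algorithm thus converges almost surely to the Fr\'echet mean $(0,2,1)$.

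The point displayed in \cite{FLAMY} comes from a finite numerical run and is neither of these limits.
\end{example}

\subsection{The Cost of Tropical Segments}

\begin{proposition}\label{prop:ratio}
Every $x\in\Sigma(\mu)$ satisfies $c(x)\le2n\min c$. For every $\rho<n/2$ there is a sample with $\Sigma(\mu)=\{x\}$ and $c(x)>\rho\min c$.
\end{proposition}

\begin{proof}
Let $z$ be a Fr\'echet mean. Put $\delta=\dtr(x,z)$ and $D=\dtr(x,p)$, and choose $i\in\argmin(z-x)$. If $i\in A(x,p)$, then $\dtr(z,p)\ge D$ by Lemma~\ref{lem:sector}. Comparing coordinate $i$ with one in $\argmax(z-x)$ also gives $\dtr(z,p)\ge\delta$. By \eqref{eq:vbounds},
\[
c(z)\ge\delta\,\E[D;i\in A(x,p)]\ge\delta\lambda\ge\delta\,\E D/n.
\]
Since $D\le\delta+\dtr(z,p)$, the Cauchy--Schwarz inequality gives $c(x)\le nc(z)+\sqrt{c(x)c(z)}$. For $n\ge2$ this implies $c(x)\le2nc(z)$.

For the second claim let $\eps>0$ and take
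\[
p^{(1)}=\eps e_1-e_2,\qquad p^{(2)}=\eps e_2-e_1,\qquad p^{(i)}=\eps e_i-e_1-e_2\quad(3\le i\le n).
\]
Then $A(0,p^{(i)})=\{i\}$ and all distances from $0$ equal $1+\eps$. So $0\in\Sigma(\mu)$ and $\lambda=(1+\eps)/n$. If $x'\ne0$ were in $\Sigma(\mu)$, then \eqref{eq:closed} would give $1,2\in\argmin x'$. An index $i\in\argmax x'$ can lie in $A(x',p^{(\nu)})$ only for $\nu=i$, and then $\dtr(x',p^{(i)})<1+\eps$. This gives $v_\mu(x')_i<\lambda$, so $\Sigma(\mu)=\{0\}$. Finally, $c(0)\to1$ and $c(-e_1-e_2)\to2/n$ as $\eps\to0$.
\end{proof}

\subsection{Balanced Geodesics}

The \emph{balanced geodesic} from $x$ to $p$ is the average of the max-plus and min-plus segments:
\[
B_{p,t}(x)=\tfrac12\bigl(T_{p,t}(x)-T_{-p,t}(-x)\bigr).
\]
This path joins $x$ to $p$ and is $\dtr(x,p)$-Lipschitz in $t$, so it is a constant-speed geodesic. The map $B_{p,t}$ is topical and can be evaluated in $O(n)$ operations.

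We use the Robbins--Siegmund theorem \cite{RS} in the following form. Suppose that nonnegative adapted sequences satisfy $\E[V_{k+1}\mid\mathcal F_k]\le V_k-a_k+b_k$, with $\sum b_k<\infty$ almost surely. Then, almost surely, $V_k$ converges and $\sum a_k<\infty$.

\begin{theorem}\label{thm:frechet}
Let $\E\|p\|^2<\infty$. Let $q_k=p_k+k^{-1/2}\xi_k$, where the $\xi_k$ are uniform on $[0,1]^n$ and independent of each other and of the observations. Then the sequence
\[
M'_1=q_1,\qquad M'_k=B_{q_k,1/k}(M'_{k-1})
\]
converges almost surely to a tropical Fr\'echet mean of $\mu$. If the difference of any two distinct coordinates of $p$ has a bounded density, the same holds with $q_k=p_k$.
\end{theorem}

\begin{proof}
Fix a Fr\'echet mean $z$, and let $V(x)$ be the squared Euclidean norm of the projection of $x-z$ to $\one^\perp$. Constants $C$ depend only on $n$, $\mu$ and $z$. Fix $x$ and write $t=1/k$, $q=q_k$ and $D=\dtr(x,q)$. Choose $i\in\argmin(x-q)$ and $j\in\argmax(x-q)$. Let $\mathcal T$ be the event that two coordinates of $x-q$ differ by at most $tD$.

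By \eqref{eq:increment}, we always have $|B_{q,t}(x)-x|\le tD/2$, and outside $\mathcal T$,
\[
B_{q,t}(x)-x=\tfrac{tD}2(e_i-e_j).
\]
The vector $2D(e_j-e_i)$ is a subgradient of $\dtr(\cdot,q)^2$ at $x$. Expanding the square therefore gives
\begin{equation}\label{eq:descent}
V(B_{q,t}(x))\le V(x)-\tfrac t2\bigl(\dtr(x,q)^2-\dtr(z,q)^2\bigr)+Ct\sqrt{V(x)}\,D\,\ind_{\mathcal T}+Ct^2D^2.
\end{equation}

In the perturbed case, $D\le\bar D:=\dtr(x,p_k)+1$. Given $p_k$, each coordinate difference of $q$ has density at most $\sqrt k$. So $\E[D;\mathcal T]\le n^2k^{-1/2}\,\E\bar D^2$. Moreover, $|\E\,\dtr(y,q)^2-c(y)|\le Ck^{-1/2}(1+\|y\|)$ for every $y$. In the unperturbed case, the event $\mathcal T\cap\{D\le\sqrt k\}$ has probability at most $Ck^{-1/2}$. Hence $\E[D;\mathcal T]\le Ck^{-1/4}(\E D^2)^{1/2}+k^{-1/2}\,\E D^2$.

Put $V_k=V(M'_k)$, and let $\mathcal F_k$ be generated by the first $k$ steps. In both cases \eqref{eq:descent} yields
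\[
\E[V_k\mid\mathcal F_{k-1}]\le V_{k-1}-\frac{c(M'_{k-1})-c(z)}{2k}+Ck^{-5/4}(1+V_{k-1})^{3/2}.
\]
By nonexpansiveness, $\|M'_k\|\le\|M'_{k-1}\|+\|q_k\|/k$. The classical strong law and partial summation give $\|M'_k\|=O(\log k)$ almost surely. The last term in the display is thus almost surely summable.

By the Robbins--Siegmund theorem, $V_k$ converges and $\liminf c(M'_k)=\min c$. So $(M'_k)$ is bounded, and one of its accumulation points is a Fr\'echet mean. Almost surely, $V_k$ converges for every $z$ in a countable dense set of Fr\'echet means, and hence for every Fr\'echet mean $z$. Taking $z$ to be this accumulation point completes the proof.
\end{proof}

\begin{remark}
Balanced geodesics may leave tree space. The map $\pi$ that sends $x$ to the largest ultrametric vector below it is topical and fixes every tree. So if $\mu$ is carried by equidistant trees, then $c(\pi(x))\le c(x)$. The trees $\pi(M'_k)$ therefore converge to a Fr\'echet mean that is itself a tree.
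\end{remark}

For generic $w=p-x$, the balanced geodesic has initial velocity
\[
u^*(w)=\tfrac12\|w\|\,(e_{\argmax w}-e_{\argmin w}).
\]
We show that this direction is forced. A \emph{symmetric geodesic rule} assigns measurably to each $w\in\torus$ a constant-speed geodesic $t\mapsto\Gamma_t(w)$ from $0$ to $w$. We require that it commute with permutations of the coordinates and that $u(w)=\lim_{t\downarrow0}\Gamma_t(w)/t$ exist almost everywhere. Its inductive means are $x_1=p_1$ and $x_k=x_{k-1}+\Gamma_{1/k}(p_k-x_{k-1})$.

\begin{proposition}\label{prop:rigid}
Suppose that the inductive means of a symmetric geodesic rule converge almost surely to a Fr\'echet mean for every bounded, compactly supported density on $\torus$. Then $u=u^*$ almost everywhere.
\end{proposition}

\begin{proof}
Let $f$ be such a density, positive near $0$, with $\int u^*f=0$. Then $\nabla c(0)=-4\int u^*f=0$, so $0$ is a Fr\'echet mean. All Fr\'echet means have the same distance to each point of the support \cite[Lemma 3.2]{TMM}, so it is the only one. Thus $x_k\to0$.

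The centered increments of $x_k$ have conditional variances $O(k^{-2})$ almost surely, so their sum converges. The sum of the conditional means must then converge too. The $k$th conditional mean, multiplied by $k$, is
\[
\int k\,\Gamma_{1/k}(w)f(x_{k-1}+w)\,dw\longrightarrow\int uf,
\]
by dominated convergence and continuity of translation in $L^1$. Hence $\int uf=0$.

Fix a ball centered at $0$ and a bounded function $\varphi$ on it with $\int u^*\varphi=0$. Since $u^*$ is odd, we may take $f$ proportional to $1+\eps\varphi$ on the ball, for all small $\eps\geq0$. It follows that $\int u\varphi=0$. Therefore $u=Qu^*$ almost everywhere on the ball, for a linear map $Q$. The values of $u^*$ span $\torus$, so $Q$ commutes with all permutations and is a scalar. Differentiating $\|w-\Gamma_t(w)\|=(1-t)\|w\|$ at $t=0$ shows that this scalar is $1$.
\end{proof}

\section{Discussion}\label{sec:discussion}

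Sturm's law of large numbers survives in tropical geometry because moving along a tropical segment preserves the coordinatewise order. For integrable distributions with full support on equidistant trees, it produces a unique mean tree through a recursion that stays in tree space and stores one tree at a time. This mean generally differs from the Fr\'echet mean, which is reached along balanced geodesics.

Some questions remain. When $\mu$ has infinite support and $\Sigma(\mu)$ has more than one point, we have proved convergence to the set only. We have not obtained rates of convergence. Ties should affect the fluctuations, because indecomposable groups of coordinates are held together at the scale of the step size. In the presence of ties, $v_\mu$ is defined by a limit, and we do not know the complexity of deciding whether a given point lies in the Sturm set of a sample. Finally, Theorem~\ref{thm:frechet} treats finite samples by perturbing the observations. We do not know whether any fixed geodesic rule computes a Fr\'echet mean of every finite sample without a perturbation.

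\end{document}
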